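# A Short Proof of the Combettes–Hirstoaga Theorems on Approximating Curves

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, nonexpansive operator, reflected resolvent, Tikhonov regularization, uniformly monotone operator.

### Abstract

Combettes and Hirstoaga proved the strong convergence of two approximating curves in Hilbert space, under a focusing condition and some auxiliary hypotheses. The first curve perturbs nonexpansive operators with a common fixed point by means of a strict contraction. The second perturbs maximal monotone operators with a common zero by an everywhere defined maximal monotone operator that is uniformly monotone with a superlinear modulus. We deduce both theorems from one short proposition. In the monotone case, a single elementary bound gives the existence of the curve, the existence of its limit, and the boundedness that the proposition requires. No sum theorem or range theorem for sums is needed, and the original assumption that the perturbation be bounded on bounded sets is removed.

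## 1 Introduction

When an equation has many solutions, one of them can often be selected by adding a small regularizing term and letting that term vanish. Classical instances are due to Browder [4] for fixed points and to Bruck [6] for zeros of monotone operators; see also [11, 15]. In [7], Combettes and Hirstoaga allowed the underlying operator to vary with the parameter $\varepsilon\in\,]0,1[$. Their two main theorems concern the following curves in a real Hilbert space $\mathcal H$.

- Let $T_\varepsilon$ and $S_\varepsilon$ be nonexpansive, let $Q$ be a strict contraction, and suppose that $\varnothing\ne C=\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon\subset\bigcap_\varepsilon\operatorname{Fix}S_\varepsilon$. In [7, Theorem 2.3], the curve is given by
$$x_\varepsilon=T_\varepsilon\big(x_\varepsilon+\varepsilon(QS_\varepsilon x_\varepsilon-x_\varepsilon)\big),\tag{1.1}$$
and its limit by $x_0=P_C(Qx_0)$.

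- Let $A_\varepsilon$ be maximal monotone with $C=\bigcap_\varepsilon A_\varepsilon^{-1}0\neq\varnothing$, and let $B$ be everywhere defined, maximal monotone, and $c$-uniformly monotone (Definition 3.1). In [7, Theorem 3.10], the curve is given by
$$0\in A_\varepsilon x_\varepsilon+\varepsilon Bx_\varepsilon,\tag{1.2}$$
and its limit by $0\in N_Cx_0+Bx_0$.

In both cases, convergence is proved for curves that are *focused* (Definitions 2.1 and 3.2). The first theorem also assumes a continuity condition on $(S_\varepsilon)$, and the second assumes that $B$ is bounded on bounded sets.

The two theorems have separate proofs in [7]. Each proof extracts a weak cluster point, upgrades it to a strong one, passes to the limit in a variational inequality, and concludes by uniqueness. For (1.2), existence rests on the maximality of a sum, a surjectivity theorem, an estimate of the Fitzpatrick function, and the Brézis–Haraux theorem [2]. Later work offers shortcuts for parts of this. Suzuki [13] reduces viscosity approximations to the case of a constant contraction, whose convergence is then an input. Existence can be obtained by combining Rockafellar's sum theorem [12] with the surjectivity of uniformly monotone operators in [1, Proposition 22.11] or [9, Theorem 4.5]. We are not aware of another complete proof of the two theorems in their original generality.

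The purpose of this note is to give a proof that needs none of these results. Both curves satisfy an equation of the form $x_\varepsilon=T_\varepsilon(x_\varepsilon-\varepsilon b_\varepsilon)$, and Proposition 2.2 treats this equation with one inequality and one extraction. It then remains to check existence and boundedness. For (1.1), both come from the Banach–Picard theorem. For (1.2), both come from Lemma 3.5, which bounds a part of the graph of $B$. The two additional hypotheses mentioned above are never used.

Several ingredients are borrowed. Testing against a limit identified in advance is a classical device for the schemes of Browder and Halpern [4, 14, 15]. The estimates (2.3) and (2.5) below appear in [7]. The bound on the values of $B$ in Lemma 3.5 is an instance of the quasiboundedness of monotone operators of Browder and Hess [5]. The link between zeros of a sum and fixed points of a product of reflected resolvents is due to Lions and Mercier [8]. What we add is the common reduction, and the observation that the bound needed for convergence also yields an invariant ball for that product.

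The scalar product of $\mathcal H$ is $\langle\cdot\mid\cdot\rangle$, and the arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The index $\varepsilon$ always ranges over $]0,1[$. For a nonempty closed convex set $C$, the projector is $P_C$, and the normal cone at $x\in C$ is
$$N_Cx=\{u\in\mathcal H\mid(\forall y\in C)\ \langle y-x\mid u\rangle\le0\},\tag{1.3}$$
with $N_Cx=\varnothing$ if $x\notin C$. We use freely that $P_C$ is nonexpansive, that $x=P_Cz\Leftrightarrow z-x\in N_Cx$, and that the fixed point set of a nonexpansive operator on $\mathcal H$ is closed and convex [1].

## 2 Fixed point problems for nonexpansive operators

All operators in this section are defined on the whole of $\mathcal H$. An operator is nonexpansive if it is $1$-Lipschitz, and a strict contraction if it is $\theta$-Lipschitz for some $\theta\in[0,1[$. A *modulus* is a nondecreasing function $c\colon[0,+\infty[\,\to[0,+\infty[$ that vanishes only at $0$.

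**Definition 2.1** ([7, Definition 2.1]) *A family $(x_\varepsilon)$ in $\mathcal H$ is* $\mathfrak T$-focused *with respect to operators $(T_\varepsilon)$ if, whenever $\varepsilon_n\downarrow0$, $x_{\varepsilon_n}\rightharpoonup w$, and $x_{\varepsilon_n}-T_{\varepsilon_n}x_{\varepsilon_n}\to0$, the point $w$ lies in $\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon$.*

The next proposition is the convergence argument for both theorems.

**Proposition 2.2** *Let $(T_\varepsilon)$ be nonexpansive operators, set $C=\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon$, let $x_0\in C$ and $-b_0\in N_Cx_0$, and let $c$ be a modulus. Let $(x_\varepsilon)$ and $(b_\varepsilon)$ be bounded families in $\mathcal H$ such that, for every $\varepsilon$,*
$$x_\varepsilon=T_\varepsilon(x_\varepsilon-\varepsilon b_\varepsilon)\tag{2.1}$$
*and*
$$c(\|x_\varepsilon-x_0\|)\le\langle x_\varepsilon-x_0\mid b_\varepsilon-b_0\rangle.\tag{2.2}$$
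*Then $x_\varepsilon\to x_0$ as $\varepsilon\to0$ if and only if $(x_\varepsilon)$ is $\mathfrak T$-focused with respect to $(T_\varepsilon)$.*

*Proof.* Necessity is clear, because $x_0\in C$. For sufficiency, set $\beta=\sup_\varepsilon\|b_\varepsilon\|$. By (2.1) and nonexpansiveness, $\|x_\varepsilon-T_\varepsilon x_\varepsilon\|\le\varepsilon\|b_\varepsilon\|$ and $\|x_\varepsilon-x_0\|\le\|x_\varepsilon-x_0-\varepsilon b_\varepsilon\|$. Squaring the latter inequality, we get
$$\|x_\varepsilon-T_\varepsilon x_\varepsilon\|\le\varepsilon\beta\quad\text{and}\quad\langle x_\varepsilon-x_0\mid b_\varepsilon\rangle\le\varepsilon\beta^2/2.\tag{2.3}$$
If $x_\varepsilon\not\to x_0$, there are $\delta>0$ and $\varepsilon_n\downarrow0$ such that $\|x_{\varepsilon_n}-x_0\|\ge\delta$ and, by boundedness, $x_{\varepsilon_n}\rightharpoonup w$ for some $w$. Since the curve is focused, (2.3) gives $w\in C$. Hence (2.2), (2.3), and (1.3) lead to the contradiction
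$$0<c(\delta)\le\varepsilon_n\beta^2/2+\langle x_{\varepsilon_n}-x_0\mid-b_0\rangle\to\langle w-x_0\mid-b_0\rangle\le0.\qquad\square\tag{2.4}$$

**Theorem 2.3** *Let $(T_\varepsilon)$ and $(S_\varepsilon)$ be nonexpansive operators such that $C=\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon\ne\varnothing$, and let $Q$ be a strict contraction. Then $x_0=P_C(Qx_0)$ has a unique solution $x_0$, and (1.1) has a unique solution $x_\varepsilon$ for every $\varepsilon$. Suppose also that $x_0\in\bigcap_\varepsilon\operatorname{Fix}S_\varepsilon$. Then $x_\varepsilon\to x_0$ as $\varepsilon\to0$ if and only if $(x_\varepsilon)$ is $\mathfrak T$-focused with respect to $(T_\varepsilon)$.*

*Proof.* Let $\theta\in[0,1[$ be a Lipschitz constant of $Q$. The operators $P_CQ$ and $F_\varepsilon=T_\varepsilon\big((1-\varepsilon)\operatorname{Id}+\varepsilon QS_\varepsilon\big)$ are strict contractions, with constants $\theta$ and $1-\varepsilon(1-\theta)$. The Banach–Picard theorem gives their unique fixed points $x_0$ and $x_\varepsilon$.

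Now suppose that $S_\varepsilon x_0=x_0$ for every $\varepsilon$. Set $b_0=x_0-Qx_0$ and $b_\varepsilon=x_\varepsilon-QS_\varepsilon x_\varepsilon$. Then $-b_0\in N_Cx_0$ and (2.1) holds. Since $\|F_\varepsilon x_0-x_0\|=\|T_\varepsilon(x_0-\varepsilon b_0)-T_\varepsilon x_0\|\le\varepsilon\|b_0\|$, we have
$$\|x_\varepsilon-x_0\|\le\big(1-\varepsilon(1-\theta)\big)\|x_\varepsilon-x_0\|+\varepsilon\|b_0\|,\quad\text{i.e.,}\quad\|x_\varepsilon-x_0\|\le\frac{\|b_0\|}{1-\theta}.\tag{2.5}$$
Moreover,
$$\|(b_\varepsilon-b_0)-(x_\varepsilon-x_0)\|=\|QS_\varepsilon x_\varepsilon-QS_\varepsilon x_0\|\le\theta\|x_\varepsilon-x_0\|.\tag{2.6}$$
Thus $(x_\varepsilon)$ and $(b_\varepsilon)$ are bounded and, by Cauchy–Schwarz, (2.2) holds with $c(t)=(1-\theta)t^2$. Proposition 2.2 applies. $\square$

**Remark 2.4** Theorem 2.3 contains [7, Theorem 2.3], where every point of $C$ is assumed to be fixed by every $S_\varepsilon$. That theorem further requires that $S_{\varepsilon_n}x_{\varepsilon_n}\to x$ along certain sequences $x_{\varepsilon_n}\to x\in C$. Under its other assumptions this is automatic, since $\|S_{\varepsilon_n}x_{\varepsilon_n}-x\|\le\|x_{\varepsilon_n}-x\|$.

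## 3 Inclusion problems for monotone operators

An operator $A\colon\mathcal H\to2^{\mathcal H}$, with graph $\operatorname{gr}A$ and domain $\operatorname{dom}A$, is monotone if $\langle x-y\mid u-v\rangle\ge0$ for all $(x,u)$ and $(y,v)$ in $\operatorname{gr}A$. It is maximal monotone if, in addition, it has no proper monotone extension. Normal cone operators of nonempty closed convex sets are maximal monotone, as are positive multiples of maximal monotone operators [1]. We write $J_A=(\operatorname{Id}+A)^{-1}$ and $R_A=2J_A-\operatorname{Id}$, so that
$$x=J_Az\quad\Leftrightarrow\quad z-x\in Ax.\tag{3.1}$$

**Definition 3.1** ([7, Definition 3.6]) *Let $c$ be a modulus such that $c(t)/t\to+\infty$ as $t\to+\infty$. An operator $B\colon\mathcal H\to2^{\mathcal H}$ with nonempty domain is* $c$-uniformly monotone *if $\langle x-y\mid u-v\rangle\ge c(\|x-y\|)$ for all $(x,u)$ and $(y,v)$ in $\operatorname{gr}B$.*

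**Definition 3.2** ([7, Definition 3.1]) *A family $(x_\varepsilon)$ in $\mathcal H$ is* $\mathcal A$-focused *with respect to maximal monotone operators $(A_\varepsilon)$ if, whenever $\varepsilon_n\downarrow0$, $x_{\varepsilon_n}\rightharpoonup w$, and $x_{\varepsilon_n}-J_{A_{\varepsilon_n}}x_{\varepsilon_n}\to0$, the point $w$ lies in $\bigcap_\varepsilon A_\varepsilon^{-1}0$.*

Besides the Banach–Steinhaus theorem, we need two classical facts.

**Fact 3.3** (Minty [10]; see also [1, Chapter 23]) *If $A$ is maximal monotone, then $J_A$ and $R_A$ are single-valued, defined on $\mathcal H$, and nonexpansive, and $\operatorname{Fix}J_A=\operatorname{Fix}R_A=A^{-1}0$.*

In particular, $\mathcal A$-focused with respect to $(A_\varepsilon)$ means $\mathfrak T$-focused with respect to $(J_{A_\varepsilon})$.

**Fact 3.4** (Browder [3]) *A nonexpansive operator $R\colon\mathcal H\to\mathcal H$ that maps a closed ball $D$ into itself has a fixed point.*

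The usual proof is short enough to recall. Let $p$ be the center of $D$. For $n\ge1$, the Banach–Picard theorem gives $z_n\in D$ with $z_n=p/n+(1-1/n)Rz_n$. Then $z_n-Rz_n\to0$ and, along a subsequence, $z_n\rightharpoonup z$. Expanding $\|z_n-Rz\|^2$ shows that, along this subsequence,
$$\|z-Rz\|^2\le\big(\|z_n-Rz_n\|+\|z_n-z\|\big)^2-\|z_n-z\|^2-2\langle z_n-z\mid z-Rz\rangle\to0.\tag{3.2}$$

The following bound will be used once for existence and once for convergence.

**Lemma 3.5** *Let $B$ be $c$-uniformly monotone with $\operatorname{dom}B=\mathcal H$, and let $p\in\mathcal H$. Then the set*
$$G_p=\{(x,b)\in\operatorname{gr}B\mid\langle x-p\mid b\rangle\le0\}\tag{3.3}$$
*is bounded in $\mathcal H\times\mathcal H$.*

*Proof.* Fix $y\in\mathcal H$ and $v\in By$. For every $(x,b)\in G_p$,
$$\langle y-p\mid b\rangle\le\langle y-x\mid b\rangle\le\|y-x\|\,\|v\|-c(\|y-x\|).\tag{3.4}$$
Taking $y=p$ and using $c(t)/t\to+\infty$, we see that $x$ stays bounded as $(x,b)$ ranges over $G_p$. Hence, for each fixed $y\in\mathcal H$, (3.4) bounds $\langle y-p\mid b\rangle$ from above on $G_p$. Since $y-p$ is an arbitrary vector, the Banach–Steinhaus theorem shows that $b$ stays bounded as well. $\square$

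**Lemma 3.6** *Let $A$ and $B$ be maximal monotone. Suppose that $A$ has a zero $p$ and that $B$ is $c$-uniformly monotone with $\operatorname{dom}B=\mathcal H$. Then $0\in Ax+Bx$ has exactly one solution.*

*Proof.* By Lemma 3.5, some closed ball $D$ centered at $p$ contains $\{x-b\mid(x,b)\in G_p\}$. Take $z\in D$, and set $x=J_Bz$ and $b=z-x\in Bx$. Then $z=x+b$ and $R_Bz=x-b$. If $(x,b)\in G_p$, then $R_Bz\in D$ by the choice of $D$. Otherwise $\langle x-p\mid b\rangle>0$, so
$$\|R_Bz-p\|=\|(x-p)-b\|\le\|(x-p)+b\|=\|z-p\|,\tag{3.5}$$
and again $R_Bz\in D$. Also $R_A(D)\subset D$, because $R_A$ is nonexpansive and fixes $p$.

By Fact 3.4, $R_AR_B$ therefore has a fixed point $z$. With $x$ and $b$ defined from $z$ as above, this reads $x+b=R_A(x-b)$, that is, $x=J_A(x-b)$. By (3.1), $-b\in Ax$, so $x$ is a solution. Finally, if $b'\in Bx'$ and $-b'\in Ax'$, then $c(\|x-x'\|)\le\langle x-x'\mid b-b'\rangle\le0$, whence $x'=x$. $\square$

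**Theorem 3.7** *Let $(A_\varepsilon)$ be maximal monotone operators such that $C=\bigcap_\varepsilon A_\varepsilon^{-1}0\ne\varnothing$, and let $B$ be maximal monotone and $c$-uniformly monotone, with $\operatorname{dom}B=\mathcal H$. Then $0\in N_Cx_0+Bx_0$ has a unique solution $x_0$, and (1.2) has a unique solution $x_\varepsilon$ for every $\varepsilon$. Moreover, $x_\varepsilon\to x_0$ as $\varepsilon\to0$ if and only if $(x_\varepsilon)$ is $\mathcal A$-focused with respect to $(A_\varepsilon)$.*

*Proof.* The set $C=\bigcap_\varepsilon\operatorname{Fix}J_{A_\varepsilon}$ is closed and convex, and each of its points is a zero of $N_C$ and of $\varepsilon^{-1}A_\varepsilon$. Lemma 3.6, applied to these operators, gives the unique points $x_0\in C$ and $x_\varepsilon$.

Choose $b_0\in Bx_0$ and $b_\varepsilon\in Bx_\varepsilon$ such that $-b_0\in N_Cx_0$ and $-\varepsilon b_\varepsilon\in A_\varepsilon x_\varepsilon$. Since $0\in A_\varepsilon x_0$, the monotonicity of $A_\varepsilon$ gives $(x_\varepsilon,b_\varepsilon)\in G_{x_0}$. Hence $(x_\varepsilon)$ and $(b_\varepsilon)$ are bounded by Lemma 3.5. By (3.1), equation (2.1) holds with $T_\varepsilon=J_{A_\varepsilon}$, and (2.2) follows from the $c$-uniform monotonicity of $B$. Proposition 2.2 applies. $\square$

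Theorem 3.7 contains [7, Theorem 3.10], where $B$ is also assumed to be bounded on bounded sets. A standard example shows that this assumption does not follow from the others.

**Example 3.8** Let $\mathcal H=\ell^2$, with canonical basis $(e_k)_{k\ge1}$, and for $x=(\xi_k)_{k\geq1}$ set $g(x)=\|x\|^2/2+\sum_{k\ge1}\xi_k^{2k}$. This function is finite, lower semicontinuous, and strongly convex. Hence its subdifferential $B=\partial g$ is everywhere defined, maximal monotone, and $c$-uniformly monotone with $c(t)=t^2$, so it is admissible in Theorem 3.7. However, every $v\in Be_k$ satisfies $\langle v\mid e_k\rangle=2k+1$, so $B$ is unbounded on the unit ball.

When the operator does not depend on $\varepsilon$, no focusing hypothesis is needed.

**Corollary 3.9** *Let $A$ be maximal monotone with $C=A^{-1}0\ne\varnothing$, and let $B$ be as in Theorem 3.7. Then the unique solution of $0\in Ax_\varepsilon+\varepsilon Bx_\varepsilon$ converges strongly, as $\varepsilon\to0$, to the unique solution of $0\in N_Cx_0+Bx_0$.*

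*Proof.* The computation (3.2) with $R=J_A$ shows that every family is $\mathcal A$-focused with respect to $A_\varepsilon\equiv A$. Apply Theorem 3.7. $\square$
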